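\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\uppercase{Optimal Sequential Allocations for Convex Stochastic Programs on a Lattice}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
A convex objective is to be minimized over the $N$ lattice points of a convex set in $\R^d$. It can be simulated only at those points, with noise of scale $\sigma$. We prove that for every such grid the minimax budget for selecting an $\e$-good point with probability $1-\delta$ is
\[
\log N+\frac{\sigma^2}{\e^2}\log\frac1\delta
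\]
up to factors that depend only on $d$. No smoothness, Lipschitz bound or discrete convexity is assumed. The optimal decay rate of the probability of a false decision is therefore of order $\e^2/\sigma^2$ however large the grid, while allocations fixed in advance achieve only order $\e^2/(\sigma^2N)$. The factor that replaces $N$ is at most $(\log 2d)^{O(d)}$ times $2^{O(d)}$, and on boxes it is at least $3^d$ up to a polynomial.

\section{Introduction}
Let $\mathcal X\subset\R^d$ be compact and convex, let $\xi$ be a random input, and consider the stochastic program
\begin{equation}\label{eq:sp}
\text{minimize}\quad f(x):=\mathbb E[L(x,\xi)]\quad\text{over } x\in\mathcal X,
\end{equation}
where $f$ is convex. Suppose that the loss can be simulated only on a grid $D=\mathcal X\cap\Z^d$ of $N$ points. The grid may be a rescaled discretization. It may also be imposed by the model, as when the coordinates count servers or units of stock. The decision maker (DM) spends $n$ independent replications on $D$ and then selects a point of $D$.

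Jaiswal, Honnappa and Pasupathy~\cite{JHP} studied this problem for $d=1$ and the sample average approximation ({\sc SAA}), which selects the smallest sample mean. They sought the allocation that maximizes the large deviations (LD) rate at which the probability of a false decision decays. Their allocation depends on the unknown loss distributions. They left open how efficiently it can be learned, how the grid may grow with the budget, and how the problem scales with the dimension. Behind these questions lies a basic one. For $N$ unrelated systems, the setting of ranking and selection~\cite{Chen,GJ}, the best rate that can be guaranteed is proportional to $1/N$. How much of this factor do convexity and the geometry of the grid remove?

It is important to distinguish this problem from three neighbouring ones.
\begin{itemize}
\item \emph{Discretely convex objectives.} For $d=1$, Zhang, Zheng and Lavaei~\cite{ZZL} obtain the budget $O(\sigma^2\e^{-2}(\log N+\log(1/\delta)))$. For $d>1$ they also obtain a leading term free of $N$ as $\delta\to0$, but they assume $L^\natural$-convexity, under which local minima are global. Ordinary convexity gives nothing of the kind. If $a,b$ are large coprime integers and $M$ is large, then $M|ax_1-bx_2|+x_1$ has a local minimum on $\Z^2$ at every lattice point of the line $ax_1=bx_2$.
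\item \emph{Continuous sampling.} Methods for noisy convex optimization~\cite{NY,AFHKR,HL,CRTA} sample wherever they wish in $\mathcal X$. For bounded functions on an interval, Carpentier et al.~\cite{CRTA} recently obtained the sharp rate. On a grid the points that these methods need may not exist.
\item \emph{Lattice sampling without noise.} Veselov et al.~\cite{VGZC} minimize over the integer points of a ball of radius $R$ with $2^{O(d^2\log d)}\log R$ exact comparisons, and Chirkov et al.~\cite{Chirkov} show that order $3^d\log R$ comparisons are needed. Larson et al.~\cite{LLPW} give a convergent method that uses exact values. With noise, comparing two nearly equal values is arbitrarily expensive.
\end{itemize}
We know of no earlier guarantee of a rate independent of $N$ for a general convex objective, even on a square grid in the plane.

\subsection{Our Contributions}
Our main result, Theorem~\ref{thm:main}, is a sequential rule that selects an $\e$-good grid point with probability at least $1-\delta$ and never uses more than
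\[
Q_d\Big(\log N+\frac{\sigma^2}{\e^2}\log\frac1\delta\Big)
\]
replications. Here $Q_d=(C\kappa_d)^d$, and $\kappa_d$ is the subspace flatness constant, which is polylogarithmic in $d$. The size of the grid multiplies neither $\e^{-2}$ nor $\log(1/\delta)$. This improves on~\cite{ZZL} already for $d=1$. The rule uses only sample means, so no cumulant generating function has to be estimated.

We also prove that both terms are necessary on every grid, and that the factor in front of the second term must be at least $3^d/\mathrm{poly}(d)$ on boxes. It follows that the optimal worst-case LD rate is of order $\e^2/\sigma^2$ in each fixed dimension. This rate survives when the grid grows subexponentially with the budget, whereas every rule fails when it grows superexponentially (Theorem~\ref{thm:rate}). We do not close the gap between the bases $3$ and $C\kappa_d$, and we count replications only, not arithmetic.

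The rule combines three known ideas. Discarding the points that lie behind a high value, as seen from a set of low values, goes back to Nemirovsky and Yudin~\cite{NY}. Alternating such cuts with increases in precision appears in~\cite{AFHKR}, and convex envelopes of estimates on a grid appear in~\cite{HL}. Branching when a convex body is thin relative to the lattice is due to Lenstra~\cite{Lenstra}, and we use the subspace form of Dadush~\cite{Dadush}. Two further steps make these ideas work with noisy lattice samples. First, a design of $2^{O(d)}$ grid points, chosen without knowledge of $f$, always permits a cut, a branching or an increase in precision. Second, only $O(d)$ cuts can occur between consecutive increases in precision.

Section~\ref{sec:prelim} fixes the model and states the results that we cite. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:round} constructs the allocation for a single round, and Section~\ref{sec:seq} assembles the rounds into the sequential rule. We close with open problems.

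\section{Notations and Preliminaries}\label{sec:prelim}
The letters $c,C,C_0$ denote positive absolute constants. We write $\hat x$ for a minimizer of $f$ on $D$ and $\hat x_n$ for the selected point. A point $x\in D$ is \emph{good} if $f(x)\le f(\hat x)+\e$. A \emph{false decision} is the selection of a point that is not good. The discretization error is added in Example~1.

\begin{assumption}\label{a:grid}
$D=\mathcal X\cap\Z^d$ and $N:=|D|\ge2$.
\end{assumption}
Any other lattice grid has this form after an affine change of variables.

\begin{assumption}\label{a:convex}
$f$ is finite and convex on $\mathcal X$.
\end{assumption}

\begin{assumption}\label{a:noise}
Each replication uses an independent copy of $\xi$. For a known $\sigma>0$,
\[
\log\mathbb E\big[e^{\theta(L(x,\xi)-f(x))}\big]\le\sigma^2\theta^2/2\qquad\text{for all }\theta\in\R,\ x\in D.
\]
\end{assumption}

A \emph{sequential rule} with budget $n$ takes at most $n$ replications. It chooses each location in $D$, and finally $\hat x_n\in D$, from the observations so far, possibly at random. Let $m(x)$ be the number of replications at $x$. The rule is \emph{static} if these numbers are fixed in advance, as in a linear allocation $m(x)=\lfloor\alpha_xn\rfloor$. Define
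\[
p_n(D,\e):=\inf_{\text{rules}}\ \sup_{L}\ \mathbb P\big(f(\hat x_n)-f(\hat x)>\e\big),\qquad
n^*(D,\e,\delta):=\min\{n:p_n(D,\e)\le\delta\},
\]
where the supremum is over all models satisfying Assumptions~\ref{a:convex} and~\ref{a:noise}.

A convex body is a compact convex set with nonempty interior. The \emph{covering radius} of a convex body $K\subset\R^k$ is
\[
\mu(K):=\min\{s>0:sK+\Z^k=\R^k\}.
\]
It is invariant under translations, does not increase when $K$ is enlarged, and satisfies $\mu(sK)=\mu(K)/s$. We use the following known results.

\paragraph{(F1) Subspace flatness.} There are numbers $1\le\kappa_d\le C\log^3(2d)$ with the following property. For every $k\le d$ and every convex body $K\subset\R^k$, there are $j\in\{1,\dots,k\}$ and a linear map $\Pi:\R^k\to\R^j$ with $\Pi(\Z^k)=\Z^j$ and
\[
\mu(K)\,\vol_j(\Pi K)^{1/j}\le\kappa_d .
\]
This is Theorem~3 of Reis and Rothvoss~\cite{RR}, written in a basis of the projected lattice. Kannan and Lov\'asz~\cite{KL} had proved it with the factor $d$. A recent preprint of Wang and Xue~\cite{WX} gives $\kappa_d=O(\log2d)$, which may be substituted throughout.

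\paragraph{(F2) Volumes.} Every convex body $K\subset\R^k$ satisfies $\vol(K-K)\le4^k\vol(K)$~\cite{RS}. If its centroid is $0$, then $\vol(K\cap-K)\ge2^{-k}\vol(K)$~\cite{MP}. If $K$ is translated so that its Santal\'o point is $0$, then $0$ is interior to $K$ and is the centroid of the polar body $K^\circ$~\cite{AGM}.

\paragraph{(F3) Nets.} Intersections of $m$ half-spaces in $\R^k$ have VC dimension at most $v=2(k+1)m\log_2(3m)$~\cite{BEHW}. Hence, by~\cite{HW}, for every finite $U\subset\R^k$ and $\alpha\in(0,1/2]$, some subset of $U$ with at most $C(v/\alpha)\log(v/\alpha)$ points meets every such intersection that contains at least $\alpha|U|$ points of $U$.

\section{Limits on the Large Deviations Rate}\label{sec:lower}
In this section $L(x,\xi)=f(x)+\xi$ with $\xi\sim\mathcal N(0,\sigma^2)$. We specify objectives by their values on $D$. Say that an affine function $h$ \emph{supports} $g:D\to\R$ at $z$ if $h(z)=g(z)$ and $h\le g$ on $D$. If $g$ is supported at every point of $D$, the maximum of the supporting functions is a convex extension of $g$.

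\begin{lemma}\label{lem:two}
Suppose that the convex objectives $f$ and $g$ have no good point in common. Then every rule makes a false decision under one of them with probability at least
\[
\frac14\exp\Big(-\frac1{2\sigma^2}\sum_{x\in D}\mathbb E_f[m(x)]\,(f(x)-g(x))^2\Big).
\]
\end{lemma}
\begin{proof}
The exponent is minus the relative entropy between the two laws of the experiment~\cite[Lemma~15.1]{LS}. Apply the Bretagnolle--Huber inequality~\cite[Theorem~14.2]{LS} to the event that $\hat x_n$ is not good for $f$.
\end{proof}

We first show that convexity does not improve the order of the worst-case rate of a static rule.

\begin{theorem}\label{thm:static}
Every static rule makes a false decision with probability at least $\frac14\exp(-8n\e^2/(\sigma^2N))$ for some convex objective. For {\sc SAA} with equal allocation and $n\ge N$, this probability is always at most $N\exp(-\lfloor n/N\rfloor\e^2/(4\sigma^2))$.
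\end{theorem}
\begin{proof}
Choose $y\in D$ with $m(y)\le n/N$. Let $y'$ be the lattice point next to $y$ on a segment from $y$ to another point of $D$. Choose lattice coordinates with $y=0$ and $y'=e_1$, and put
\[
\psi(x)=2\e\Big(x_1(x_1-1)+\sum_{i\ge2}x_i^2\Big).
\]
Then $\psi\ge0$ on $\Z^d$ and $\psi(y)=\psi(y')=0$. Let $f_\pm$ agree with $\psi$ on $D$, except that $f_\pm(y)=\pm2\e$. The tangent plane of $\psi$ at a lattice point $z$ lies at least $2\e$ below $\psi$ at every other lattice point. It therefore supports $f_\pm$ at $z$, after a shift by $\pm2\e$ if $z=y$. The only good point for $f_-$ is $y$, which is not good for $f_+$. Lemma~\ref{lem:two} gives the first claim. For the second, apply the Chernoff bound to the difference of the sample means at $x$ and $\hat x$, and sum over the points $x$ that are not good.
\end{proof}

The next bounds apply to all sequential rules. Part~(c) is an analogue for noisy values of the comparison bound in~\cite{Chirkov}. Here the values in the construction must stay within a polynomial factor of $\e$.

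\begin{theorem}\label{thm:lower}
Under Assumption~\ref{a:grid} the following hold.
\begin{enumerate}
\item[(a)] $p_n(D,\e)\ge\frac14\exp(-9n\e^2/(2\sigma^2))$.
\item[(b)] If $r:=\lfloor d^{-1}\log_2N\rfloor\ge1$, then $p_n(D,\e)\ge1-2(n+1)/r$.
\item[(c)] If $D$ contains a translate of $\{-1,0,1\}^d$, then $p_n(D,\e)\ge\frac14\exp\big(-2(d+1)^33^{-d}\,n\e^2/\sigma^2\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $h$ be affine with minimum $0$ and maximum $1$ on $D$. Apply Lemma~\ref{lem:two} to $3\e h$ and $3\e(1-h)$.

(b) Since $N>(2^r-1)^d$, two points of $D$ are congruent modulo $2^r-1$. The segment between them contains at least $2^r$ lattice points. In suitable lattice coordinates, $D$ therefore contains $\theta e_1$ for all $\theta\in I_r:=\{0,\dots,2^r-1\}$.

Given $\theta\in I_r$, let $I_j$ be the dyadic block of length $2^j$ that contains $\theta$, for $0\le j\le r$, and put $I_{r+1}=\Z$. Set $\rho_\theta(\theta)=0$ and
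\[
\rho_\theta(u)=2^{j}-1+\dist(u,I_{j})\qquad\text{for }u\in I_{j+1}\setminus I_{j}.
\]
Each step away from $\theta$ increases $\rho_\theta$ by at least one, so $2^{\rho_\theta}$ is a convex sequence. Hence
\[
f_\theta(x)=2\e\Big(2^{\rho_\theta(x_1)}+\sum_{i\ge2}|x_i|\Big)
\]
has a convex extension, and its only good point is $\theta e_1$.

Let $\theta$ be uniform on $I_r$. After a replication at $x$ with $x_1\in I_r$, reveal the binary digits of $\theta$, from the leading one up to and including the first that differs from the corresponding digit of $x_1$. Reveal all of them if $x_1=\theta$. These digits determine $f_\theta(x)$. If $x_1\notin I_r$, then $f_\theta(x)$ does not depend on $\theta$. The unrevealed digits remain independent and uniform, so a replication reveals at most two new digits in expectation. Treat $\hat x_n$ as one more replication. A good selection reveals all $r$ digits, and by Markov's inequality this has probability at most $2(n+1)/r$.

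(c) Assume $H:=\{-1,0,1\}^d\subset D$, and let $|x|$ count the nonzero coordinates of $x\in H$. Choose $k\ge1$ so that $Y=\{y\in H:|y|=k\}$ has at least $3^d/(d+1)$ points. Put $a=2(k+1)\e$ and
\[
\phi(j)=\frac a{k-j+1}\quad(0\le j\le k),\qquad\phi(j)=a(j-k+1)\quad(j\ge k).
\]
This sequence is increasing and convex, and $\phi(j+1)-\phi(j)=\phi(j)/(k-j)$ for $j<k$. The convex function $\psi(x)=\sum_ix_i^{2d}-d$ is at most $0$ on $H$ and at least $1$ on $\Z^d\setminus H$. Define $f(x)=\phi(|x|)$ on $H$ and $f=M\psi$ on $D\setminus H$, with $M\ge a$ to be chosen. For $y\in Y$, let $g_y$ agree with $f$ except that $g_y(y)=0$.

We check that $f$ and all $g_y$ are supported everywhere. At $z\in D\setminus H$, use the tangent plane of $M\psi$. Now let $z\in H$ have support $S$, put $j=|z|$, and let $F=\{x\in H:x_i=z_i\text{ for }i\in S\}$. We first find an affine $h$ that takes the correct value at $z$ and lies below the function on $F$. A constant works for $f$, and also for $g_y$ when $y=z$ or $y\notin F$. In the remaining case $j<k$, and we take
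\[
h(x)=\phi(j)\Big(1-\frac1{k-j}\sum_{i\notin S}y_ix_i\Big).
\]
Then $h(z)=\phi(j)$ and $h(y)=0$. For $x\in F$,
\[
h(x)\le\phi(j)+(|x|-j)\big(\phi(j+1)-\phi(j)\big)\le\phi(|x|).
\]
Subtracting a large multiple of $\sum_{i\in S}(1-z_ix_i)$ from $h$ extends the required inequality from $F$ to $H$. Only finitely many affine functions arise, so a single large $M$ extends it to $D$.

The only good point for $g_y$ is $y$. It is not good for $f$, because $f(y)-f(0)=2k\e$. Some $y\in Y$ has $\mathbb E_f[m(y)]\le n/|Y|$. Apply Lemma~\ref{lem:two} to $f$ and this $g_y$, and use $a\le2(d+1)\e$.
\end{proof}

\section{Allocation Rule for One Round}\label{sec:round}
A \emph{piece} is a nonempty set $U\subset D$ with $U=\conv(U)\cap\Z^d$. Throughout this section $U$ is a piece of affine dimension $k\ge1$. We identify its affine hull with $\R^k$ in such a way that the lattice points of the hull become $\Z^k$, and we put $E=\conv U$. A convex body $K\subset\R^k$ is \emph{large} if
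\[
\mu(K)\le\frac1{20}\qquad\text{and}\qquad\vol(K)\ge64^{-k}|U|.
\]
We begin with two standard facts, whose short proofs we include.

\begin{lemma}\label{lem:count}
Let $K\subset\R^k$ be a convex body and $\mu=\mu(K)$. Then $|K\cap\Z^k|\le(1+\mu)^k\vol(K)$. If $\mu\le1$, then also $|K\cap\Z^k|\ge(1-\mu)^k\vol(K)$.
\end{lemma}
\begin{proof}
The body $\mu K$ contains a measurable fundamental domain $F$ of $\Z^k$. The sets $z+F$ with $z\in K\cap\Z^k$ are disjoint, have volume one, and lie in $(1+\mu)K$. For the lower bound, write $x\in(1-\mu)K$ as $z-u$ with $z\in\Z^k$ and $u\in F$. Then $z=x+u\in K$. So the sets $z-F$ with $z\in K\cap\Z^k$ cover $(1-\mu)K$.
\end{proof}

\begin{lemma}\label{lem:poly}
Every convex body $R\subset\R^k$ contains an intersection of at most $10^k$ half-spaces that in turn contains a translate of $R/2$.
\end{lemma}
\begin{proof}
Translate $R$ so that $K=R^\circ$ has centroid $0$, and put $M=K\cap-K$. Let $S\subset K$ be a maximal set whose points are more than $1/2$ apart in the norm with unit ball $M$. The sets $s+M/4$ are disjoint and lie in $\frac54K$, so $|S|\le10^k$ by (F2). Maximality gives $K\subset\conv S+K/2$. Comparing support functions, we get $K/2\subset\conv S\subset K$. Hence $R/2\subset\frac12(\conv S)^\circ\subset R$.
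\end{proof}

The next lemma supplies the points at which the DM samples. They depend on $U$ only.

\begin{lemma}\label{lem:design}
There is a design $X\subset U$ with $|X|\le C_0^k$ such that
\begin{enumerate}
\item[(a)] $P:=\conv X$ satisfies $E-E\subset2(P-P)$;
\item[(b)] for every large $K$, the design meets every translate of $K/4$ that lies in $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_1\subset U$ be a maximal set whose points are more than $1/4$ apart in the norm with unit ball $E-E$. Comparing volumes gives $|X_1|\le9^k$. If $X\supset X_1$, then $E\subset P+(E-E)/4$. So $E-E\subset(P-P)+(E-E)/2$, and (a) follows by comparing support functions.

Let $K$ be large, and let $R\subset E$ be a translate of $K/4$. By Lemma~\ref{lem:poly}, $R$ contains an intersection of at most $10^k$ half-spaces that contains a translate of $K/8$. That translate has covering radius at most $1/2$. By Lemma~\ref{lem:count} it contains at least
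\[
2^{-k}\,8^{-k}\,64^{-k}|U|=2^{-10k}|U|
\]
lattice points, all of which belong to $U$. Let $X_2$ be the net given by (F3) with $m=10^k$ and $\alpha=2^{-10k}$. Then $X=X_1\cup X_2$ has the required size and properties.
\end{proof}

A \emph{round at precision $\tau>0$} allocates equally over $X$ and computes the sample means $\hat f(x)$ for $x\in X$. Let $x_0$ minimize them and put $v=\hat f(x_0)$. For $u\in P$ and $t>0$ define
\[
\varphi(u)=\min\Big\{\sum_{x\in X}\lambda_x(\hat f(x)-v):\ \lambda_x\ge0,\ \sum_x\lambda_x=1,\ \sum_x\lambda_xx=u\Big\},
\qquad K_t=\{u\in P:\varphi(u)\le t\}.
\]
The function $\varphi$ is convex, piecewise linear and nonnegative, and $\varphi(x_0)=0$. Therefore
\[
x_0+\frac st(K_t-x_0)\subset K_s\subset K_t\qquad(0<s<t).
\]
Also $K_t=P$ for large $t$, and $P$ is a convex body by Lemma~\ref{lem:design}(a). So every $K_t$ is a convex body, and $\mu(K_t)$ and $\vol(K_t)$ are monotone and continuous in $t$.

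If $K_{4\tau}$ is large, the outcome of the round is \textsc{Refine}. Otherwise we define a body $K$ as follows. If $P$ is not large, let $K=P$. If $P$ is large, let $K=K_t$ for the least $t$ at which $K_t$ is large. In this case $t>4\tau$, and by continuity one of the two conditions for largeness holds with equality. In both cases
\begin{equation}\label{eq:alt}
\mu(K)\ge\frac1{20}\qquad\text{or}\qquad\vol(K)\le64^{-k}|U|.
\end{equation}
Put $T=x_0+4(K-K)$ and discard the points of $U\setminus T$. There are two possible outcomes.
\begin{itemize}
\item \textsc{Cut}, if $\mu(K)<1/20$. The piece is replaced by $U\cap T$.
\item \textsc{Split}, if $\mu(K)\ge1/20$. Let $\Pi:\R^k\to\R^j$ be the first map, in a fixed enumeration of integer matrices, that satisfies (F1) for $K$. The piece is replaced by the nonempty sets $U\cap T\cap\Pi^{-1}(z)$, $z\in\Z^j$.
\end{itemize}
All the new sets are pieces. These two outcomes make progress whatever the sample means are.

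\begin{lemma}\label{lem:progress}
A \textsc{Cut} leaves at most $|U|/2$ points. A \textsc{Split} produces at most $(640\kappa_d)^j$ pieces, each of dimension at most $k-j$.
\end{lemma}
\begin{proof}
In a \textsc{Cut} we have $\mu(T)\le\mu(K)\le1$. Lemma~\ref{lem:count}, (F2) and~\eqref{eq:alt} give
\[
|T\cap\Z^k|\le2^k16^k\vol(K)\le2^{-k}|U|.
\]
In a \textsc{Split}, let $T'=x_0+80\mu(K)(K-K)$. Then $T\subset T'$ and $\mu(\Pi T')\le\mu(T')\le1$. By Lemma~\ref{lem:count}, (F2) and (F1),
\[
|\Pi T'\cap\Z^j|\le2^j\,(80\mu(K))^j\,4^j\vol_j(\Pi K)\le(640\kappa_d)^j .
\]
The fibres of $\Pi$ have dimension $k-j$.
\end{proof}

The following lemma is where the convexity of $f$ enters. The second assertion of part~(a) will bound the number of expensive rounds.

\begin{lemma}\label{lem:valid}
Suppose that $|\hat f(x)-f(x)|\le\tau$ for all $x\in X$, and let $f_U=\min_Uf$.
\begin{enumerate}
\item[(a)] If the outcome is \textsc{Refine}, then $f(x_0)\le f_U+6\tau$. Moreover, more than $2^{-11k}|U|$ points of $U$ satisfy $f\le f_U+\tau$.
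\item[(b)] If the outcome is \textsc{Cut} or \textsc{Split}, then every discarded point $y$ satisfies $f(y)>f_U+2\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Translate so that $x_0=0$. Convexity of $f$ gives $f\le v+\varphi+\tau$ on $P$. In particular
\begin{equation}\label{eq:up}
f\le v+t+\tau\ \text{ on }K_t,\qquad f\le v+t/2+\tau\ \text{ on }K_t/2 .
\end{equation}

(a) Write $K=K_{4\tau}$, and let $y$ minimize $f$ on $U$. The set $y/2+K/4$ lies in $E$. By Lemma~\ref{lem:design}(b) it contains a design point $w=(y+u)/2$ with $u\in K/2$. By~\eqref{eq:up},
\[
v-\tau\le f(w)\le\tfrac12f_U+\tfrac12(v+3\tau).
\]
Thus $v\le f_U+5\tau$, and $f(x_0)\le v+\tau\le f_U+6\tau$.

Using~\eqref{eq:up} again, $f\le f_U+10\tau$ on $K$. So $f\le f_U+\tau$ on the body $G=\frac9{10}y+\frac1{10}K\subset E$. Since $\mu(G)\le1/2$, Lemma~\ref{lem:count} gives
\[
|G\cap\Z^k|\ge2^{-k}10^{-k}64^{-k}|U|>2^{-11k}|U| .
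\]

(b) If $P$ is not large, then $K=P$ and $U\subset E-E\subset T$ by Lemma~\ref{lem:design}(a), so nothing is discarded. Otherwise $K=K_t$ is large and $t>4\tau$. Let $y\in U\setminus T$. Its norm $\rho$ with respect to the unit ball $K-K$ exceeds $4$. Put
\[
\lambda=2/\rho<1/2,\qquad R=\lambda y+K/4 .
\]
Since $0\in K$, every point of $R$ has the form $\lambda y+(1-\lambda)u$ with $u\in K/2$. Hence $R\subset E$. Also $R\cap K=\emptyset$: otherwise $\lambda y\in K-K/4\subset K-K$, whereas $\lambda y$ has norm $2$.

By Lemma~\ref{lem:design}(b), $R$ contains a design point $w=\lambda y+(1-\lambda)u$. As $w\in P\setminus K_t$, we have $\hat f(w)-v\ge\varphi(w)>t$. With~\eqref{eq:up} this gives
\[
f(w)>v+t-\tau>v+t/2+\tau\ge f(u).
\]
Since $f(w)\le\lambda f(y)+(1-\lambda)f(u)$, it follows that $f(y)>f(w)$. Finally,
\[
f(w)>v+3\tau\ge f(x_0)+2\tau\ge f_U+2\tau.\qedhere
\]
\end{proof}

\section{Sequential Optimization}\label{sec:seq}
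The rule follows each piece through a sequence of precisions, from coarse to fine. It starts so coarse that one replication per design point is enough. Fix $\e>0$ and $\delta\in(0,1/2]$, and set
\[
b=(d+1)(640\kappa_d)^d,\qquad q=12d\,C_0^d\,b,\qquad s=\log(8q/\delta),\qquad\ell=1+\log_2N .
\]
Level $i\ge0$ has precision $\tau_i=2^i\e/8$. The top level $J$ is the least integer $J\ge1$ with $\tau_J^2\ge2\sigma^2(s+\log\ell)$. The number of replications per design point is
\begin{equation}\label{eq:m}
m_i=\Big\lceil\frac{2\sigma^2(s+i)}{\tau_i^2}\Big\rceil\quad(0\le i<J),\qquad m_J=1 .
\end{equation}
A \emph{branch} carries a current piece and a current level. The rule is displayed in Table~\ref{algo}.

\begin{table}[h]
\caption{Algorithm 1.}\label{algo}
\centering
\begin{tabular}{|c|p{0.8\textwidth}|}
\hline
Step 0 & Open one branch, with piece $D$ and level $J$.\\[2pt]
Step 1 & Take an open branch, with piece $U$ and level $i$. If $|U|=1$, close the branch and make its point a finalist. Otherwise run a round at precision $\tau_i$, with $m_i$ fresh replications at each point of the design of $U$.\newline
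\textsc{Refine}: if $i>0$, lower the level to $i-1$. If $i=0$, close the branch and make $x_0$ a finalist.\newline
\textsc{Cut}: replace $U$ by $U\cap T$. If $i<J$ and the branch has now made $11d$ cuts at level $i$, abort and return any point of $D$.\newline
\textsc{Split}: close the branch, and open a branch at level $J$ for each new piece.\\[2pt]
Step 2 & Repeat Step 1 until no branch is open.\\[2pt]
Step 3 & Take $m_0$ fresh replications at each finalist, and return the finalist with the smallest sample mean.\\
\hline
\end{tabular}
\end{table}

We regard the sample means of Step~3 as belonging to level $0$.

\begin{lemma}\label{lem:size}
On every sample path, Algorithm~1 computes at most $q\ell$ sample means at level $J$ and at most $q$ at each level $i<J$.
\end{lemma}
\begin{proof}
Put $A=640\kappa_d$. We claim that a branch opened with a piece of dimension at most $k$ gives rise to at most $(k+1)A^k$ branches, itself included. This is clear for $k=0$, and for a branch that never splits. If the branch ends in a \textsc{Split} of rank $j\ge1$, then Lemma~\ref{lem:progress} and induction bound the number by
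\[
1+A^j(k-j+1)A^{k-j}\le(k+1)A^k .
\]
So there are at most $b$ branches, and at most $b$ finalists. Each \textsc{Cut} at least halves the piece, so a branch runs at most $\ell$ rounds at level $J$. By the abort rule it runs at most $11d$ rounds at any other level. Each round computes at most $C_0^d$ sample means.
\end{proof}

\begin{lemma}\label{lem:correct}
Suppose that, for every $i$, every sample mean at level $i$ is within $\tau_i$ of the value of $f$ that it estimates. Then Algorithm~1 does not abort, and it returns a good point.
\end{lemma}
\begin{proof}
A branch enters level $i<J$ only through a \textsc{Refine} at precision $2\tau_i$. Let $U$ be its piece at that moment. By Lemma~\ref{lem:valid}(a), more than $2^{-11d}|U|$ points of $U$ satisfy $f\le f_U+2\tau_i$. By Lemma~\ref{lem:valid}(b), no \textsc{Cut} of this branch at level $i$ discards any of them. Each \textsc{Cut} at least halves the piece, so there are fewer than $11d$ such cuts. Thus the algorithm does not abort.

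By Lemma~\ref{lem:valid}(b), the minimizer $\hat x$ is never discarded. It therefore lies in the last piece of a branch that produces a finalist. This finalist is $\hat x$ itself or comes from a \textsc{Refine} at level $0$. In either case its value is at most $f(\hat x)+6\tau_0$. Step~3 loses at most $2\tau_0$ more, and $8\tau_0=\e$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds with $Q_d=(C\kappa_d)^d$. Under Assumptions~\ref{a:grid}--\ref{a:noise}, for all $\e>0$ and $\delta\in(0,1/2]$, Algorithm~1 returns a good point with probability at least $1-\delta$. On every sample path it uses at most
\[
Q_d\Big(\log N+\frac{\sigma^2}{\e^2}\log\frac1\delta\Big)
\]
replications. If a bound $\max_Df-\min_Df\le B$ is known, a variant of the algorithm has the same guarantee with $\log(2+B/\e)$ in place of $\log N$.
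\end{theorem}
\begin{proof}
Conditionally on the past, a mean of $m$ fresh replications errs by more than $\tau$ with probability at most $2\exp(-m\tau^2/(2\sigma^2))$. By Lemma~\ref{lem:size}, the hypothesis of Lemma~\ref{lem:correct} fails with probability at most
\[
q\ell\cdot\frac{2e^{-s}}{\ell}+\sum_{i\ge0}2qe^{-s-i}\le\frac\delta4+\frac\delta2<\delta .
\]

To count replications, put $a=128\sigma^2s/\e^2$. Since $s\ge1$, we have $m_i\le1+a(1+i)4^{-i}$ for $i<J$. By Lemma~\ref{lem:size} the total is at most
\[
q\ell+q\sum_{i<J}m_i\le q(\ell+J+2a).
\]
If $J\ge2$, then the minimality of $J$ and the inequality $s+\log\ell\le s\ell$ give $4^{J-1}<a\ell$. So in every case $J\le1+a+\ell$, and the total is at most $3q(\ell+a)$. Now $\ell\le3\log N$ and $s\le C\log(8q)\log(1/\delta)$, while $q\log(8q)\le(C\kappa_d)^d$. This proves the first assertion.

For the variant, let $J\ge1$ be least with $\tau_J\ge B$. Use the first formula in~\eqref{eq:m}, and the abort rule, at level $J$ as well. Then every level has at most $q$ sample means. They are all accurate with probability at least $1-\delta/2$, and the budget is at most $q(J+1+2a)$ with $J\le C\log(2+B/\e)$.

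It remains to exclude an abort at level $J$ when the means are accurate. At that level $\hat f(x)-v\le B+2\tau_J\le4\tau_J$ on the design, so $K_{4\tau_J}=P$. If $P$ is large, the outcome is \textsc{Refine}. If it is not, then $K=P$ and $U\subset T$, so Lemma~\ref{lem:progress} rules out a \textsc{Cut}. The proof of Lemma~\ref{lem:correct} now applies unchanged.
\end{proof}

Together with Section~\ref{sec:lower}, this determines the order of the minimax budget and of the optimal LD rate.

\begin{theorem}\label{thm:rate}
For every grid satisfying Assumption~\ref{a:grid}, every $\e>0$ and every $\delta\in(0,1/8]$,
\[
c\Big(\frac{\log N}d+\frac{\sigma^2}{\e^2}\log\frac1\delta\Big)\le n^*(D,\e,\delta)\le Q_d\Big(\log N+\frac{\sigma^2}{\e^2}\log\frac1\delta\Big).
\]
Now fix $d$, $\e$ and $\sigma$, and let $D_n$ be a sequence of such grids. If $\log|D_n|=o(n)$, then
\[
\frac{\e^2}{Q_d\,\sigma^2}\le\liminf_{n\to\infty}-\frac1n\log p_n(D_n,\e)\le\limsup_{n\to\infty}-\frac1n\log p_n(D_n,\e)\le\frac{9\e^2}{2\sigma^2}.
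\]
The factor $9/2$ may be replaced by $2(d+1)^33^{-d}$ if every $D_n$ contains a translate of $\{-1,0,1\}^d$. If instead $n^{-1}\log|D_n|\to\infty$, then $p_n(D_n,\e)\to1$.
\end{theorem}
\begin{proof}
The upper bound on $n^*$ is Theorem~\ref{thm:main}. Suppose that $p_n(D,\e)\le\delta\le1/8$. Theorem~\ref{thm:lower}(a) gives
\[
n\ge\frac{2\sigma^2}{9\e^2}\log\frac1{4\delta}\ge\frac{2\sigma^2}{27\e^2}\log\frac1\delta ,
\]
and in particular $n\ge1$. Theorem~\ref{thm:lower}(b) gives $n+1\ge\frac7{16}\lfloor d^{-1}\log_2N\rfloor$. These inequalities imply the lower bound on $n^*$.

For the lower bound on the rate, apply Theorem~\ref{thm:main} with
\[
\log\frac1\delta=\frac{\e^2}{\sigma^2}\Big(\frac n{Q_d}-\log|D_n|\Big),
\]
which exceeds $\log2$ for large $n$. The remaining assertions are parts (a), (c) and (b) of Theorem~\ref{thm:lower}.
\end{proof}

Two features of the rule explain these bounds. The only rounds whose number can be proportional to $\log N$ run at the top level, where a design point costs one replication. Below that level the number of rounds is bounded in terms of $d$, and the sample sizes grow geometrically. The rule also retains the parallel structure sought in~\cite{JHP}, since each round is an equal allocation and different branches do not interact before Step~3.

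\subsection*{Example 1: Refining the Grid}
Let $f$ be continuous and convex on $[0,1]^d$, with minimizer $x^*$, and use the grid of mesh $1/R$. The cube $(1-1/R)x^*+[0,1/R]^d$ contains a grid point. By convexity, the discretization error $f(\hat x)-f(x^*)$ is therefore at most $(\max f-\min f)/R$. Take integers $R_n\to\infty$ with $\log R_n=o(n)$, and run the rule with tolerance $\e/2$. Then the full regret satisfies
\[
\limsup_{n\to\infty}\frac1n\log\mathbb P\big(f(\hat x_n)-f(x^*)>\e\big)\le-\frac{\e^2}{4Q_d\,\sigma^2}.
\]
If a bound on the range of $f$ is known, the variant in Theorem~\ref{thm:main} gives the same conclusion however fast $R_n$ grows.

\subsection*{Example 2: A Design That Is Not a Grid}
Convexity of $f$ alone is not enough. Let $D$ consist of $N$ points on a circle. Every function on $D$ then has a convex extension. Let $f$ equal $0$ at one point and $2\e$ at the others. Among those others choose $y$ with $\mathbb E_f[m(y)]\le n/(N-1)$, and let $g$ agree with $f$ except that $g(y)=-2\e$. Lemma~\ref{lem:two} shows that no sequential rule has a worst-case rate above $8\e^2/(\sigma^2(N-1))$.

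\section{Conclusions and Future Directions}
For a convex stochastic program on a lattice grid of fixed dimension, we have determined the minimax budget up to a constant factor, simultaneously in the grid, the tolerance, the noise level and the confidence. The grid costs an additive $\log N$. It affects the optimal LD rate only through a factor bounded in terms of the dimension. Theorem~\ref{thm:static} and Example~2 show that this fails both for static allocations and for general designs.

Three questions remain. First, on boxes the factor lost in the rate lies between $3^d/\mathrm{poly}(d)$ and $(C\kappa_d)^d$. We expect the truth to be $2^{\Theta(d)}$. Since $\kappa_d$ must grow at least logarithmically~\cite{KL}, a better flatness theorem alone cannot prove this.

Second, our constants are large, and we have not studied the cost of computing the designs, covering radii and projections. A practical version for two or three dimensions would be valuable.

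Third, our rates are worst-case rates for a given $\e$ and a known $\sigma$. It would be interesting to know how closely a single rule can approach the best rate for each individual objective, and for all tolerances at once.

\end{document}
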